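\documentclass[11pt,a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{cite}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\JJ}{\mathbf{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{The Exact Additive Gap of the Modularity SDP,\\ With and Without Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modularity maximization is a standard formulation of community detection.
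A sequence of approximation algorithms for it, all rounding the same semidefinite program (SDP),
has lowered the additive error from $0.4672$ to $0.42084$ and then to $0.3790$.

We determine how far this approach can go.
Let $M(\rho)$ be the supremum of the modularity of a partition of Gaussian space when adjacent points have correlation $\rho$,
and let $\Lambda=\max_{0\le\rho\le1}(\rho-M(\rho))$.
We prove that the additive integrality gap of the SDP equals $\Lambda$,
and that error $\Lambda+\epsilon$ is attainable in randomized polynomial time for every fixed $\epsilon>0$.
Our main result is that the gap is still exactly $\Lambda$ after adding the triangle inequalities and any constant number of Sherali--Adams rounds.
It remains at least $\Lambda-\epsilon$ if one also adds every valid inequality on $(\log n)^{c}$ vertices, where $c=c(\epsilon)>0$.
We show that $\Lambda\ge0.334$, while the best previous algorithm gives $\Lambda\le0.3790$.
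The same constant is the exact gap for weighted, directed, and bipartite modularity.
The lower bounds concern relaxations; they are unconditional, but they are not NP-hardness results.
They rest on a folded Reed--Muller graph whose fractional solution, built with the analytic rank of tensors, loses nothing in the noise parameter.
\end{abstract}

\section{Introduction}
Community detection asks for a division of a network into groups that contain more edges than one would expect by chance.
The \textit{modularity} of Newman and Girvan~\cite{NeGi04} turns this into an objective function.
For a graph $G=(V,E)$ with $n$ vertices and $m\ge1$ edges, a partition $\mathcal{C}$ of $V$ has modularity
\begin{align*}
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\left(\frac{D_C}{2m}\right)^2\right),
\end{align*}
where $m_C$ counts the edges inside $C$ and $D_C$ is the total degree of $C$.
Computing the maximum value $\OPT$ is NP-hard~\cite{Bretal08},
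and so is approximating it within any constant factor~\cite{DiLiTh15}.
Since $0\le\OPT<1$, attention has turned to additive approximation.

Dinh, Li, and Thai~\cite{DiLiTh15} obtained additive error $0.4672$ by rounding a semidefinite program (SDP) with random hyperplanes.
Kawase, Matsui, and Miyauchi~\cite{KMM} reduced the error to $0.42084$.
They asked whether their analysis can be improved, and whether another algorithm does better.
Garc\'ia-Soriano and Miyauchi~\cite{GM26} recently reached $0.3790$ by applying Frieze--Jerrum rounding~\cite{FrJe97} to the same SDP.

There are two natural ways to continue.
One is to look for a better rounding.
The other is to strengthen the relaxation, for example by the triangle inequalities used by Agarwal and Kempe~\cite{AgKe08},
by further facets of the clique partitioning polytope~\cite{GrWa90}, or by lift-and-project.
This paper finds the limit of the first approach, and shows that local strengthenings do not move it.

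\subsection{Our Contribution}
Let $\xi,\xi'$ be standard Gaussian vectors in $\RR^N$ with $\E[\xi'\xi^\top]=\rho I$, jointly Gaussian.
Define the \textit{Gaussian modularity}
\begin{align*}
M(\rho)=\sup\ \sum_{a=1}^K\Big(\Pr[\xi\in A_a,\ \xi'\in A_a]-\Pr[\xi\in A_a]^2\Big),
\end{align*}
where the supremum is over all $N$, $K$, and measurable partitions $A_1,\dots,A_K$ of $\RR^N$.
Put
\begin{align*}
\Lambda=\max_{0\le\rho\le1}\big(\rho-M(\rho)\big),
\end{align*}
and let $\rho^*$ be the smallest maximizer. Our results are as follows.
\begin{enumerate}
\item For every fixed $\epsilon>0$, the SDP can be rounded in randomized polynomial time with expected additive loss at most $\Lambda+\epsilon$.
We have $0.334\le\Lambda\le0.3790$, where the upper bound is deduced from~\cite{GM26}.
\item The additive integrality gap of the SDP is exactly $\Lambda$, even after any constant number of Sherali--Adams rounds.
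For every $\epsilon>0$ there is $c>0$ such that also adding all valid inequalities on $(\log n)^c$ vertices leaves a gap of at least $\Lambda-\epsilon$.
\item The same holds for weighted, directed, and Barber's bipartite modularity.
For the maximum modularity cut problem, the corresponding relaxations have gap at least $0.10525$.
\end{enumerate}

\paragraph{First result.}
The rounding (Theorem~\ref{thm:round}) projects the SDP vectors to Gaussian space and applies a nearly optimal partition there.
Its analysis is a short extension of the convexity argument in~\cite{KMM}.
We also show that the constant $0.42084$ of~\cite{KMM} is tight for their algorithm when it may be handed any optimal SDP solution (Remark~\ref{rem:kmm}).
We do not determine the numerical value of $\Lambda$, so we do not claim a numerical improvement over~\cite{GM26}.

\paragraph{Second result.}
This is the main part of the paper (Theorems~\ref{thm:instance} and~\ref{thm:gap}).
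For every $\rho\in(0,1)$ we construct simple unweighted graphs on which the strengthened SDP has value almost $\rho$,
while no partition has modularity noticeably above $M(\rho)$.
Besides the worst-case gap, this gives the whole trade-off for large values:
if $v\in[\rho^*,1)$, a relaxation value of $v$ guarantees modularity $M(v)$ and no more. Here $\rho^*<0.97$.

The difficulty is that the \emph{same} $\rho$ must appear on both sides.
For constraint satisfaction problems, strong gaps are obtained by composing a gadget with a nearly satisfiable instance of Unique Games~\cite{RaSt09}.
That fails here, because the negative term of the modularity is dictated by the degrees:
any sparse cut of the outer instance becomes a good community in the composed graph.
Constructions designed for graph partitioning~\cite{DKSV06,RST12,KaMe13} avoid such cuts, but they lose a constant factor in the noise rate $1-\rho$.

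We start from the noise graph on low-degree polynomials, the \textit{short code} of Barak et al.~\cite{short}.
Evaluation at a point is a partition of modularity about $\rho$.
Folding the graph by a group of symmetries destroys these partitions.
To keep their average alive as a fractional solution, we sum its Gram matrix over the group, without the usual tensor powers.
For this to be feasible, no polynomial should be correlated with two different translates of another.
That property is false on the hypercube, where one can splice two strings together.
For low-degree polynomials it is true away from a negligible set, because correlation forces small analytic rank, and analytic rank satisfies the triangle inequality.

\paragraph{Third result.}
The rounding uses only that the objective is a difference of two averages, and the gap instances transfer to the three variants considered in~\cite{KMM}.
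Over the field $\mathbb{F}_2$ the construction gives the bound for cuts, which complements the upper bound $0.16598$ of~\cite{KMM}.

\subsection{Related Work}
\paragraph{Gaussian gap instances.}
Feige and Schechtman~\cite{FeSc02} used isoperimetry on the sphere to determine the gap of the Max-Cut SDP,
and Karloff~\cite{Ka99} used distance graphs to show that the analysis of hyperplane rounding is tight.
Garc\'ia-Soriano and Miyauchi~\cite{GM26} bound the gap for \textsc{MaxAgree} correlation clustering by applying Borell's inequality to each cluster.
We use the same device to bound $M(0.8)$.
For modularity, they show that their analysis cannot certify an error below $0.3785$ within a particular family of roundings.
To our knowledge, the gap of the modularity relaxation itself had not been determined.

\paragraph{Strengthened relaxations.}
Gaps for SDPs with triangle inequalities go back to Khot and Vishnoi~\cite{KhVi15} and, for uniform demands, to Devanur et al.~\cite{DKSV06}.
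Khot and Saket~\cite{KhSa09} and Raghavendra and Steurer~\cite{RaSt09} added Sherali--Adams constraints.
Our two kinds of local constraints are the analogues of the two hierarchies in~\cite{RaSt09},
from which we also take the idea of repairing approximate solutions by mixing with the uniform distribution.
The folding of the short code by affine maps, and the derivation of its spectrum from Reed--Muller testing, appear in~\cite{short,KaMe13}.
Our bound on integral solutions follows the invariance method of~\cite{MOO10,IsMo12}, with a hashing step as in~\cite{MeZu13,short}.
The new ingredient is the lossless fractional solution.

\paragraph{Hardness of expansion problems.}
Under the Small-Set Expansion Hypothesis, Raghavendra, Steurer, and Tulsiani~\cite[Theorem~3.5]{RST12} prove that it is hard to distinguish
graphs that split into sets of expansion about $\epsilon$ from graphs that expand like Gaussian space at correlation $1-\epsilon/2$.
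This factor of two is an example of the loss described above.
A different link between modularity and small-set expansion was studied by DasGupta and Desai~\cite{DaDe11}.

\subsection{Preliminaries}
Let $A$ be the adjacency matrix of $G$, let $d_i$ be the degree of $i$, and set
\begin{align*}
B_{ij}=\frac{A_{ij}}{2m}-\frac{d_id_j}{4m^2}.
\end{align*}
The matrix $X^{\mathcal{C}}$ of a partition has entry $1$ for pairs in a common part and $0$ elsewhere, so that $Q(\mathcal{C})=\langle B,X^{\mathcal{C}}\rangle$.
We write $\JJ$ for the all-ones matrix; note that $\langle B,\JJ\rangle=0$.
The relaxation of~\cite{DiLiTh15,KMM,GM26} is
\begin{align*}
\SDP=\max\{\langle B,X\rangle \mid X\succeq0,\ X_{ii}=1,\ X_{ij}\ge0\ \ (\forall i,j\in V)\}.
\end{align*}
For $r,R\ge2$, call a feasible matrix $X$ \textit{$(r,R)$-local} if the following hold.
\begin{itemize}
\item[(L1)] For every $S\subseteq V$ with $|S|\le R$, the principal submatrix of $X$ on $S$ is a convex combination of matrices of partitions of $S$.
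\item[(L2)] There are distributions $\mu_S$ on partitions of $S$, for all $|S|\le r$, such that $\mu_S$ restricts to $\mu_T$ whenever $T\subseteq S$,
and $X_{ij}$ is the probability under $\mu_{\{i,j\}}$ that $i$ and $j$ are together.
\end{itemize}
Condition (L1) imposes every valid linear inequality that involves at most $R$ vertices.
For a large enough constant $r$, condition (L2) implies any given number of Sherali--Adams rounds on the formulation with triangle inequalities.
Let $\SDP_{r,R}$ be the maximum of $\langle B,X\rangle$ over $(r,R)$-local matrices. Then $\OPT\le\SDP_{r,R}\le\SDP$.

Let $\Delta_K\subset\RR^K$ be the probability simplex, and define $M_K$ like $M$ but with at most $K$ parts.
For square-integrable $F:\RR^N\to\RR^K$, let $F^{=k}$ be the degree-$k$ part of its Hermite expansion, and put
\begin{align*}
\cG_\rho(F)=\E\langle F(\xi),F(\xi')\rangle-|\E F|^2=\sum_{k\ge1}\rho^k\|F^{=k}\|_2^2 .
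\end{align*}
If $F$ is the indicator vector of a partition, then $\rho$-correlated points fall in the same part with probability
$\kappa(\rho)=\sum_{k\ge0}\|F^{=k}\|_2^2\,\rho^k$.
We call $\kappa$ the \textit{collision function} of the partition.
Its coefficients are nonnegative and sum to one, and $\cG_\rho(F)=\kappa(\rho)-\kappa(0)$.

\begin{lemma}\label{lem:M}
The function $M$ is convex, nondecreasing, and continuous on $[0,1]$, with $M(0)=0$ and $M(1)=1$.
Every measurable $F:\RR^N\to\Delta_K$ satisfies $\cG_\rho(F)\le M_K(\rho)$.
\end{lemma}
\begin{proof}
The function $M$ is the supremum of the continuous, convex, nondecreasing functions $\kappa-\kappa(0)$.
It is thus convex, nondecreasing, and lower semicontinuous, and hence continuous.
Partitions into many equal parts give $M(1)=1$.
For the last claim, use one more Gaussian coordinate to sample a label from the distribution $F(\xi)$.
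This defines a partition of $\RR^{N+1}$ whose Hermite expansion contains every term of the expansion of $F$.
\end{proof}

\subsection{Paper Organization}
Section~\ref{sec:algorithm} describes the rounding, and Section~\ref{sec:analysis} analyzes it.
Section~\ref{sec:gap} constructs the gap instances.
Sections~\ref{sec:cut} and~\ref{sec:related} treat cuts and the other variants, and Section~\ref{sec:conclusions} lists what remains open.
A numerical estimate is deferred to Appendix~\ref{apx:numeric}.

\section{Algorithm}\label{sec:algorithm}
Fix $\epsilon>0$. By Lemma~\ref{lem:M}, there is a finite grid in $[0,1]$, containing $0$, such that rounding down to the grid lowers $M$ by at most $\epsilon/4$.
For each grid point $\rho$, fix a partition $\mathcal{A}_\rho$ of some $\RR^{N_\rho}$ whose collision function satisfies $\kappa(\rho)-\kappa(0)\ge M(\rho)-\epsilon/4$.
Changing a partition on a set of measure $\delta$ changes $\kappa$ by at most $2\delta$.
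We may therefore assume that all parts but one are finite unions of rational boxes.
This finite family depends only on $\epsilon$ and is built into Algorithm~\ref{alg:gauss}. We give no bound on its size.

For a feasible matrix $X$, define
\begin{align*}
z_+=\sum_{i,j}\frac{A_{ij}}{2m}X_{ij}\qquad\text{and}\qquad z_-=\sum_{i,j}\frac{d_id_j}{4m^2}X_{ij}.
\end{align*}
Both numbers lie in $[0,1]$, and $\langle B,X\rangle=z_+-z_-$.

\begin{algorithm}[t]
\caption{\textsf{Gaussian}($\epsilon$)}\label{alg:gauss}
\begin{algorithmic}[1]
\STATE Solve the SDP and write the solution as $X_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\RR^n$
\STATE Let $\rho$ be the largest grid point with $\rho\le z_+$
\STATE Draw an $N_\rho\times n$ matrix $Z$ of independent standard Gaussians
\STATE \textbf{return} the partition that groups $i\in V$ by the part of $\mathcal{A}_\rho$ containing $Zv_i$
\end{algorithmic}
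\end{algorithm}

\section{Analysis}\label{sec:analysis}
We first bound the loss of the algorithm. We then show that no rounding of this type loses less, and estimate $\Lambda$.

\begin{theorem}\label{thm:round}
For fixed $\epsilon>0$, Algorithm~\ref{alg:gauss} runs in polynomial time, and its output satisfies
\begin{align*}
\E[Q(\mathcal{C})]\ge\SDP-\Lambda-\epsilon .
\end{align*}
If $\SDP\ge\rho^*$, then $\E[Q(\mathcal{C})]\ge M(\SDP)-\epsilon$.
\end{theorem}
\begin{proof}
Let $\kappa$ be the collision function of $\mathcal{A}_\rho$.
Vertices $i$ and $j$ are grouped together with probability $\kappa(X_{ij})$.
On $[0,1]$, the function $\kappa$ is convex and nondecreasing, and $\kappa(x)\le\kappa(0)+x$.
Apply Jensen's inequality to the edge term and the linear bound to the degree term:
\begin{align*}
\E[Q(\mathcal{C})]&\ge\kappa(z_+)-\kappa(0)-z_-\\
&\ge M(z_+)-z_--\epsilon/2\\
&=\SDP-\big(z_+-M(z_+)\big)-\epsilon/2 .
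\end{align*}
This proves the first claim.
The concave function $\rho-M(\rho)$ is nonincreasing on $[\rho^*,1]$, and $z_+\ge\SDP$; this proves the second.
Since $M$ is continuous, the remaining $\epsilon/2$ absorbs the errors of finite precision.
\end{proof}

\begin{lemma}\label{lem:hamming}
Let $\rho\in(0,1)$ be rational. For every sufficiently large integer $p$, there are a simple graph with $\OPT=\SDP=\rho-1/p$ and an optimal SDP solution $X^*$ with the following property.
Rounding $X^*$ by any Gaussian partition, with collision function $\kappa$, gives expected modularity at most $\kappa(\rho)-\kappa(0)$.
\end{lemma}
\begin{proof}
Write $\rho=1-j/L$. Take the vertex set $[p]^L$, and join strings at Hamming distance exactly $j$.
Partitioning by one coordinate gives modularity $\theta=\rho-1/p$.
Let $X^*$ be the average of these $L$ partition matrices.
Its entries are nonnegative and equal $\rho$ on every edge, which gives the claim about rounding.

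It remains to show that $\SDP\le\theta$.
Let $P_h$ be the transition matrix that changes exactly $h$ random coordinates to different random symbols, so that $nB=P_j-\JJ/n$.
On the characters of $\mathbb{Z}_p^L$ supported on a set $T$, the eigenvalue of $P_h$ is $\E[(-1/(p-1))^{|T\cap U|}]$, where $U$ is a random $h$-subset.
Hence $nB+\theta P_L$ has eigenvalue $\theta$ for $|T|\le1$.
For $|T|\ge2$, its eigenvalue tends to $\Pr[T\cap U=\emptyset]<\rho$ as $p\to\infty$, where $|U|=j$.
So for large $p$ the largest eigenvalue is $\theta$.
Every feasible $X$ is nonnegative and has trace $n$, and thus $\langle B,X\rangle\le\frac1n\langle nB+\theta P_L,X\rangle\le\theta$.
\end{proof}

\begin{remark}\label{rem:kmm}
Rounding with $k$ hyperplanes has $\kappa(x)=(1-\arccos(x)/\pi)^k$.
It is shown in~\cite{KMM} that the concave function $\inf_k\big(\rho-(1-\arccos(\rho)/\pi)^k+2^{-k}\big)$ has maximum
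$\cos\big(\frac{3-\sqrt5}{4}\pi\big)-\frac{1+\sqrt5}{8}\simeq0.4208$, attained in $(0,1)$.
By Lemma~\ref{lem:hamming}, no analysis valid for every optimal SDP solution can prove a smaller error, however $k$ is chosen.
\end{remark}

\begin{lemma}\label{lem:numeric}
It holds that $0.334\le\Lambda\le0.3790$ and $0<\rho^*<0.97$.
\end{lemma}
\begin{proof}
The algorithm of~\cite[Theorem~4.16]{GM26} rounds an optimal SDP solution by a fixed Gaussian partition into seven parts, and has additive error at most $0.3790$.
Applied to the solutions of Lemma~\ref{lem:hamming}, this gives $\rho-M(\rho)\le0.3790$ for rational $\rho$, and hence for all $\rho$.
Appendix~\ref{apx:numeric} shows that $M(0.8)\le0.466$, so $\Lambda\ge0.334$ and $\rho^*>0$.
Four hyperplanes give $M(0.97)>0.659$.
The concave function $\rho-M(\rho)$ is therefore smaller at $0.97$ than at $0.8$, and $\rho^*<0.97$.
\end{proof}

\section{Integrality Gap}\label{sec:gap}
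Fix a prime $p$ and $\rho\in(0,1)$, and let $\omega=\exp(2\pi\mathrm{i}/p)$.
The construction has two constant parameters $s$ and $d$, chosen in Lemma~\ref{lem:sound}, and a large parameter $L$.
Asymptotic notation refers to $L\to\infty$ with everything else fixed.

\subsection{Construction}
Let $\Gamma=\Fp^s$ and $\Omega=\Gamma\times(\Fp^L)^\Gamma$. The vector space $\Omega$ has dimension $\nu=s+Lp^s$.
The group $\Gamma$ acts on it by
\begin{align*}
\gamma\cdot\big(a,(z_b)_{b\in\Gamma}\big)=\big(a+\gamma,(z_{b-\gamma})_{b\in\Gamma}\big).
\end{align*}
These maps are affine, and every orbit has size $p^s$.
Put $\ell=d(p-1)$, and let $\cF$ be the space of functions $x:\Omega\to\Fp$ given by polynomials of degree at most $\ell$.
The group acts on $\cF$ by $(\gamma x)(\sigma)=x(\gamma\sigma)$. We use two elementary properties.
\begin{itemize}
\item[(P1)] If $h:\Omega\to\Fp^d$ is affine and $y:\Fp^d\to\Fp$ is arbitrary, then $y\circ h\in\cF$.
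In particular, $\cF$ contains the indicator of every affine subspace of codimension $d$.
\item[(P2)] The values of a uniform $x\in\cF$ at any $d$ distinct points are independent and uniform.
Indeed, a product of at most $d-1$ affine functions can equal $1$ at one of these points and $0$ at the others.
\end{itemize}

The characters of $\cF$ are $\chi_\alpha(x)=\omega^{\sum_\sigma\alpha(\sigma)x(\sigma)}$ for $\alpha:\Omega\to\Fp$.
Write $|\alpha|=|\supp\alpha|$, and let $|\chi|$ be the least $|\alpha|$ with $\chi_\alpha=\chi$.
By (P2), distinct functions $\alpha$ with $|\alpha|\le d/2$ give distinct characters.

Consider the following continuous-time random walk on $\cF$.
At rate $p^d$, choose a uniform affine subspace $U\subseteq\Omega$ of codimension $d$ and a uniform $u\in\Fp$, and add $u\mathbf{1}_U$.
Its transition matrix $T_\theta$ at time $\theta$ is symmetric, commutes with $\Gamma$, and satisfies
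\begin{align*}
T_\theta\chi_\alpha=e^{-\theta\lambda(\chi_\alpha)}\chi_\alpha,\qquad
\lambda(\chi_\alpha)=p^d\,\Pr_U\Big[\sum_{\sigma\in U}\alpha(\sigma)\ne0\Big].
\end{align*}
Let $\Pi$ be the operator that averages over $\Gamma$. Our weighted graph is
\begin{align*}
W=T_{\ln(1/\rho)}\,\Pi .
\end{align*}
This matrix is symmetric, stochastic, and positive semidefinite.

\begin{fact}[\cite{BKSSZ10,HSS13}; see Theorem~1.3 in \cite{KaMi22}]\label{fact:test}
For each prime $p$ there is $c_p>0$ with the following property.
Let $k=\lceil(D+1)/(p-1)\rceil\le\nu$, and let $\alpha:\Fp^\nu\to\Fp$ have relative Hamming distance $\delta$ from the polynomials of degree at most $D$.
Then the restriction of $\alpha$ to a uniform $k$-dimensional affine subspace has degree greater than $D$ with probability at least $c_p\min\{1,p^k\delta\}$.
\end{fact}

\begin{lemma}\label{lem:rates}
For every $\alpha$ and every $\chi$,
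\begin{align*}
|\alpha|-|\alpha|(|\alpha|-1)p^{-d}\le\lambda(\chi_\alpha)\le|\alpha|
\qquad\text{and}\qquad
\lambda(\chi)\ge c_p\min\{|\chi|,p^d\}.
\end{align*}
\end{lemma}
\begin{proof}
The subspace $U$ contains a given point with probability $p^{-d}$, and two given points with probability at most $p^{-2d}$.
The sum over $U$ is zero if $U$ misses $\supp\alpha$, and nonzero if it meets $\supp\alpha$ exactly once. This gives the first claim.

By Reed--Muller duality, $\chi_\alpha=1$ exactly when $\alpha$ has degree at most $D=(\nu-d)(p-1)-1$.
Thus $\alpha$ has relative distance $|\chi_\alpha|p^{-\nu}$ from such polynomials.
A function on $\Fp^{\nu-d}$ has degree at most $D$ exactly when its values sum to zero.
Now apply Fact~\ref{fact:test} with $k=\nu-d$.
\end{proof}

\subsection{Integral Solutions}
For $f:\cF\to\Delta_K$, put $Q_W(f)=\E_x\langle f(x),(Wf)(x)\rangle-|\E f|^2$.
We use hypercontractivity in the following standard form.

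\begin{fact}[see Section~3 in \cite{MOO10} and Chapters~9--10 in \cite{OD14}]\label{fact:hyper}
Let $Y$ be a real function of independent variables, each uniform on $\Fp$ or standard Gaussian.
Suppose that $Y$ is a sum of terms, each depending on at most $k$ variables and affine in each Gaussian variable.
Then $\|Y\|_4\le C(p,k)\|Y\|_2$.
\end{fact}

\begin{lemma}\label{lem:sound}
For every $K$ and $\epsilon>0$, there are $s$ and $d$ such that, for all large $L$, every $f:\cF\to\Delta_K$ satisfies $Q_W(f)\le M_K(\rho)+\epsilon$.
\end{lemma}
\begin{proof}
Since $Q_W(f)=Q_W(\Pi f)$, we may assume that $f$ is $\Gamma$-invariant. Then
\begin{align*}
Q_W(f)=\sum_{\chi\ne1}\rho^{\lambda(\chi)}|\hat f(\chi)|^2,\qquad\sum_\chi|\hat f(\chi)|^2\le1 .
\end{align*}
Let $\eta\in(0,1)$. Choose $\theta>0$ with $\rho^\lambda(1-e^{-2\theta\lambda})\le\eta$ for all $\lambda\ge0$,
and then an integer $D$ with $e^{-\theta c_pD}\le\eta$.
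Finally, choose $s$ and $d\ge4D$ so large that $\rho^{-D^2p^{-d}}\le1+\eta$ and that
\begin{align*}
\delta=D^2(p^{-s}+2p^{-d})
\end{align*}
is at most $\eta^2$ and is sufficiently small in terms of $p$, $D$, and $\eta$.

\medskip\noindent\textit{Step 1: truncation.}
The function $g=T_\theta f$ is $\Gamma$-invariant and $\Delta_K$-valued, and $Q_W(f)\le Q_W(g)+\eta$.
Let $P=\sum_{|\alpha|\le D}c_\alpha\chi_\alpha$ be the part of its Fourier expansion with $|\chi|\le D$; here $c_\alpha\in\mathbb{C}^K$.
Lemma~\ref{lem:rates} gives $\|g-P\|_2\le\eta$ and
\begin{align}\label{eq:trunc}
Q_W(f)\le\sum_{\alpha\ne0}\rho^{|\alpha|}|c_\alpha|^2+3\eta .
\end{align}
Define the influences $I_\sigma=\sum_{\alpha:\alpha(\sigma)\ne0}|c_\alpha|^2$.
Their sum is at most $D$, and they are constant on $\Gamma$-orbits. Hence $I_\sigma\le Dp^{-s}$.

\medskip\noindent\textit{Step 2: hashing.}
For an affine map $h:\Omega\to\Fp^d$, let $\mathcal{H}$ be the set of $\alpha$ with $|\alpha|\le D$ such that $h$ is injective on $\supp\alpha$.
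For $j\in\Fp^d$, put $I'_j=\sum_{\sigma\in h^{-1}(j)}I_\sigma$.
A uniformly random $h$ identifies two given points with probability $p^{-d}$. So we can fix $h$ with
\begin{align*}
\sum_{\alpha\notin\mathcal{H}}|c_\alpha|^2+\sum_j(I'_j)^2\le D^2p^{-d}+\big(D^2p^{-s}+D^2p^{-d}\big)=\delta .
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_j(I'_j)^{3/2}\le\sqrt{D\delta}$.
The function $P'=\sum_{\alpha\in\mathcal{H}}c_\alpha\chi_\alpha$ is real and satisfies $\|g-P'\|_2\le2\eta$.

Let $1,\varphi_1,\dots,\varphi_{p-1}$ be a real orthonormal basis of the functions on $\Fp$.
There is a unitary matrix $\Theta$ with $\omega^{uv}=\sum_i\Theta_{ui}\varphi_i(v)$ for all $u\ne0$ and $v\in\Fp$.
For $z=(z_j)_{j\in\Fp^d}$ with $z_j\in\RR^{p-1}$, define
\begin{align*}
F_x(z)=\sum_{\alpha\in\mathcal{H}}c_\alpha\chi_\alpha(x)\prod_{\sigma\in\supp\alpha}\big(\Theta z_{h(\sigma)}\big)_{\alpha(\sigma)} .
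\end{align*}
The terms for $\alpha$ and $-\alpha$ are conjugate, so $F_x$ is real. It is affine in each block $z_j$.
Its $K$ coordinates sum to $1$, because those of $c_0$ sum to $1$ and those of every other $c_\alpha$ sum to $0$.

Take $x\in\cF$ and $y:\Fp^d\to\Fp$ independent and uniform, and set $Y_j=(\varphi_i(y(j)))_i$.
Then $F_x(Y)=P'(x+y\circ h)$, which by (P1) has the distribution of $P'(x)$.

\medskip\noindent\textit{Step 3: invariance.}
Write $v_-=\max\{-v,0\}$, and let $\psi(v)=v_-^3/(1+v_-)$.
Then $\psi(v)\le v_-^2$, and $\psi''$ is $6$-Lipschitz.
Fix a coordinate $a\in[K]$. Since $g_a\ge0$, we have $\E\psi(F_{x,a}(Y))\le\|g-P'\|_2^2\le4\eta^2$.

Replace the blocks $Y_j$, one at a time, by independent standard Gaussian vectors $\xi_j$.
At step $j$, write $F_{x,a}=F^0+F^1(z_j)$, where $F^1$ is linear in $z_j$, and neither $F^0$ nor the coefficients of $F^1$ depend on $z_j$.
The vectors $Y_j$ and $\xi_j$ have the same mean and covariance.
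By Taylor's theorem, the step changes $\E\psi$ by at most $\E|F^1(Y_j)|^3+\E|F^1(\xi_j)|^3$, where expectations include $x$.

The characters $\chi_\alpha(x)$ are orthonormal, so in both cases $\E(F^1)^2\le I'_j$.
Each term of $(F^1)^4$ involves at most $4D\le d$ values of $x$.
By (P2), we may compute the second and fourth moments as if all values of $x$ were independent.
Fact~\ref{fact:hyper} then gives $\E|F^1|^3\le C(p,2D)^3(I'_j)^{3/2}$.
Summing over $j$, and taking $\delta$ small enough,
\begin{align*}
\E\psi(F_{x,a}(\xi))\le4\eta^2+2C(p,2D)^3\sqrt{D\delta}\le5\eta^2 .
\end{align*}
Since $v_-^2\le\eta+2\psi(v)/\sqrt\eta$, we obtain $\E(F_{x,a}(\xi))_-^2\le11\eta$.

\medskip\noindent\textit{Step 4: comparison.}
Let $\tilde F_x$ be the positive part of $F_x$, rescaled at each point to lie in $\Delta_K$.
Then $|F_x-\tilde F_x|\le2\sum_a(F_{x,a})_-$, so $\E_x\|F_x-\tilde F_x\|_2^2\le44K^2\eta$.
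The term of $F_x$ indexed by $\alpha$ has pure Hermite degree $|\alpha|$, and cross terms vanish on averaging over $x$. Hence
\begin{align*}
\E_x\,\cG_\rho(F_x)=\sum_{\alpha\in\mathcal{H}\setminus\{0\}}\rho^{|\alpha|}|c_\alpha|^2 .
\end{align*}
The square root of the left side is a seminorm dominated by the $L^2$ norm,
and $\cG_\rho(\tilde F_x)\le M_K(\rho)$ by Lemma~\ref{lem:M}.
Together with \eqref{eq:trunc}, this yields
\begin{align*}
Q_W(f)\le\Big(\sqrt{M_K(\rho)}+7K\sqrt\eta\Big)^2+4\eta .
\end{align*}
A sufficiently small $\eta$ completes the proof.
\end{proof}

\subsection{Fractional Solution}
For $x\in\cF$, let $\partial x(h_1,\dots,h_\ell)$ be its $\ell$-fold finite difference in the directions $h_1,\dots,h_\ell\in\Omega$.
It does not depend on the base point, it is an $\ell$-linear form on $\Omega$, and it is linear in $x$.
The \textit{analytic rank}~\cite{GoWo11} of a multilinear form $\Psi$ is $-\log_p\E\,\omega^{\Psi}$.
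The expectation equals $\Pr[\Psi(\cdot,h_2,\dots,h_\ell)\equiv0]$, so the rank is nonnegative and unchanged by nonzero scalar multiples.

\begin{fact}[Theorem~1.5 in \cite{Lo19}]\label{fact:arank}
The analytic rank of the sum of two $\ell$-linear forms is at most the sum of their analytic ranks.
\end{fact}

Let $\dist(x,y)$ be the analytic rank of $\partial(x-y)$.
By Fact~\ref{fact:arank} this is a pseudometric on $\cF$, and $\Gamma$ acts by isometries. Define the kernel
\begin{align*}
H(x,y)=\frac{1}{p-1}\sum_{u\ne0}\E_\sigma\,\omega^{u(x(\sigma)-y(\sigma))}=\frac{p\Pr_\sigma[x(\sigma)=y(\sigma)]-1}{p-1}.
\end{align*}
It is positive semidefinite, with $H(x,x)=1$ and $H(\gamma x,\gamma y)=H(x,y)$.
Applying the Cauchy--Schwarz inequality $\ell$ times gives $|\E_\sigma\omega^{w(\sigma)}|^{2^\ell}\le\E\,\omega^{\partial w}$ for every $w\in\cF$. Therefore
\begin{align}\label{eq:decay}
|H(x,y)|\le p^{-\dist(x,y)/2^\ell}.
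\end{align}
Call $x$ \textit{good} if $\dist(x,\gamma x)\ge L/2$ for all $\gamma\ne0$. This property is constant on orbits.

\begin{lemma}\label{lem:good}
A uniform $x\in\cF$ is good with probability at least $1-p^{s+2\ell-L/2}$.
\end{lemma}
\begin{proof}
Fix $\gamma\ne0$, and let $O$ be the linear part of its action on $\Omega$.
Averaging first over $x$, we get
\begin{align*}
\E_x\,p^{-\dist(x,\gamma x)}=\Pr_{h_1,\dots,h_\ell}\big[\partial x(h_1,\dots,h_\ell)=\partial x(Oh_1,\dots,Oh_\ell)\ \text{ for all }x\in\cF\big].
\end{align*}
Suppose that the $2\ell$ vectors $h_i,Oh_i$ are linearly independent.
Choose linear forms $w_i$ with $w_i(h_j)=\mathbf{1}[i=j]$ and $w_i(Oh_j)=0$.
For $x=w_1\cdots w_\ell$ the two sides equal $1$ and $0$, so the event fails.

The map $O$ has as direct summands $L$ copies of a permutation matrix other than the identity.
Hence $aI+bO$ has rank at least $L$ whenever $(a,b)\ne(0,0)$.
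Each nontrivial relation $\sum_i(a_iI+b_iO)h_i=0$ thus holds with probability at most $p^{-L}$, and the expectation above is at most $p^{2\ell-L}$.
Markov's inequality and a union bound over $\gamma$ finish the proof.
\end{proof}

Define the folded kernel
\begin{align*}
\bar H(x,y)=\begin{cases}\sum_{\gamma\in\Gamma}H(x,\gamma y)&\text{if $x$ and $y$ are good},\\0&\text{otherwise}.\end{cases}
\end{align*}
It is positive semidefinite, because the sum equals $p^{-s}\sum_{\gamma,\gamma'}H(\gamma'x,\gamma y)$.
By \eqref{eq:decay}, $\bar H(x,x)\le1+o(1)$.

To pass to a simple graph later, we make copies of the vertices.
Let $t=|\cF|^2$, $V=\cF\times[t]$, and $n=|V|=|\cF|^3$. Write $x_i\in\cF$ for the first component of $i\in V$, and set
\begin{align*}
B^0_{ij}=\frac{W(x_i,x_j)}{nt}-\frac1{n^2}.
\end{align*}
Fix $\beta\in(0,1)$. Our fractional solution is given by $X_{ii}=1$ and
\begin{align}\label{eq:X}
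X_{ij}=\frac1p+\Big(1-\frac1p\Big)(1-\beta)\,\bar H(x_i,x_j)\qquad(i\ne j).
\end{align}

\begin{lemma}\label{lem:value}
For large $L$, it holds that $X-\JJ/p\succeq0$ and $\langle B^0,X\rangle=(1-1/p)(1-\beta)\rho+o(1)$.
\end{lemma}
\begin{proof}
For large $L$ we have $(1-\beta)\bar H(x,x)\le1$.
So $X-\JJ/p$ is a positive semidefinite matrix plus a nonnegative diagonal matrix.

Let $x$ be uniform, and obtain $y$ from $x$ by one step of $T_{\ln(1/\rho)}$.
For $u\ne0$, the expectation of $\omega^{u(x(\sigma)-y(\gamma\sigma))}$ is $\rho$ if $\gamma=0$, by Lemma~\ref{lem:rates}.
It is $0$ otherwise, because $\gamma\sigma\ne\sigma$ and the two characters are distinct.
Thus $\sum_\gamma H(x,\gamma y)$ has mean $\rho$.
This sum is invariant under translating $y$, so it also has mean $\rho$ when $y$ is obtained by a step of $W$.
For independent $x$ and $y$, it has mean $0$.
The sum is bounded by $p^s$, so by Lemma~\ref{lem:good} replacing it by $\bar H$ changes these means by $o(1)$.
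The diagonal of $X$ contributes $O(1/t)$.
\end{proof}

We next construct local distributions. For good vertices $i,j$, meaning that $x_i$ and $x_j$ are good, put
$\overline{\dist}(i,j)=\min_\gamma\dist(x_i,\gamma x_j)$. This is again a pseudometric.
Let $S\subseteq V$ and $\tau>0$ satisfy $|S|\tau\le L/8$.
Join two good vertices of $S$ if $\overline{\dist}\le\tau$, and call the connected components \textit{clusters}.

A \textit{lift} of a cluster is a choice of $\tilde x_i\in\Gamma x_i$, for each of its vertices, with all pairwise distances at most $L/8$.
A lift exists: choose translates along a spanning tree so that each tree edge has length at most $\tau$.
It is unique up to a common translation.
Indeed, if $(\tilde x_i)$ and $(\gamma_i\tilde x_i)$ are lifts,
then both $\tilde x_j$ and $(\gamma_j-\gamma_i)\tilde x_j$ are within $L/8$ of $\tilde x_i$.
They are within $L/4$ of each other, so goodness forces $\gamma_i=\gamma_j$.

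Define a distribution $\cD_{S,\tau}$ on labelings $y\in\Fp^S$ as follows.
Each cluster independently draws uniform $\sigma\in\Omega$ and $u\in\Fp$, and sets $y_i=\tilde x_i(\sigma)+u$ for its vertices.
Vertices that are not good receive independent uniform labels.
This distribution does not depend on the choice of lifts.

\begin{lemma}\label{lem:pairs}
For distinct $i,j\in S$,
\begin{align*}
\left|\Pr_{\cD_{S,\tau}}[y_i=y_j]-\frac1p-\Big(1-\frac1p\Big)\bar H(x_i,x_j)\right|\le p^{\,s-\tau/2^\ell}.
\end{align*}
\end{lemma}
\begin{proof}
If $i$ or $j$ is not good, the left side is zero.
If they lie in different clusters, the probability is $1/p$, and $\dist(x_i,\gamma x_j)>\tau$ for every $\gamma$.
If they lie in the same cluster, the probability is $1/p+(1-1/p)H(\tilde x_i,\tilde x_j)$,
and $\dist(\tilde x_i,\gamma\tilde x_j)\ge L/2-L/8>\tau$ for every $\gamma\ne0$.
In both cases, \eqref{eq:decay} bounds each remaining term of $\bar H$ by $p^{-\tau/2^\ell}$.
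\end{proof}

\begin{lemma}\label{lem:L1}
For large $L$, the matrix $X$ satisfies (L1) with $R=\sqrt L$, using partitions into at most $p$ parts. In particular, $X$ is nonnegative.
\end{lemma}
\begin{proof}
Let $|S|\le\sqrt L$ and $\tau=\sqrt L/8$.
Given real numbers $a_{ij}$, let $\mathcal{U}$ be the signed measure on $\Fp^S$ with density
\begin{align*}
1+\sum_{\{i,j\}\subseteq S}a_{ij}\big(p\,\mathbf{1}[y_i=y_j]-1\big)
\end{align*}
with respect to the uniform distribution.
Under the uniform distribution, the events $y_i=y_j$ are pairwise independent.
So $\mathcal{U}$ has total mass one and gives mass $1/p+(1-1/p)a_{ij}$ to the event $y_i=y_j$.
By Lemma~\ref{lem:pairs}, we can choose $|a_{ij}|\le(2/\beta)\,p^{\,s-\tau/2^\ell}$ so that
$(1-\beta)\cD_{S,\tau}+\beta\,\mathcal{U}$ gives this event mass exactly $X_{ij}$.
Since $\sum|a_{ij}|=o(1)$, the measure $\mathcal{U}$ is nonnegative for large $L$.
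\end{proof}

\begin{lemma}\label{lem:L2}
For fixed $r\ge2$ and large $L$, the matrix $X$ satisfies (L2), using partitions into at most $p$ parts.
\end{lemma}
\begin{proof}
Put $k_0=\lfloor\log_r(\sqrt L/8)\rfloor-1$ and $\tau_k=r^k\sqrt L$ for $1\le k\le k_0$, so that $r\tau_k\le L/8$.
For $|S|\le r$, let $\cD_S$ be the average of the distributions $\cD_{S,\tau_k}$.

Suppose that no pair of good vertices in $S$ has $\overline{\dist}\in(\tau_k,r\tau_k]$.
Then the relation $\overline{\dist}\le\tau_k$ is transitive on these vertices.
The clusters of any $T\subseteq S$ are therefore the traces of the clusters of $S$, and lifts restrict to lifts.
So $\cD_{S,\tau_k}$ has marginal $\cD_{T,\tau_k}$ on $T$.
The intervals $(\tau_k,r\tau_k]$ are disjoint, so the supposition fails for at most $r^2$ values of $k$.
Hence the marginal of $\cD_S$ on $T$ is within total variation distance $r^2/k_0=o(1)$ of $\cD_T$.

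We now make the consistency exact.
For $\zeta\in\Fp^V$ with support $T$ of size between $1$ and $r$, put $a(\zeta)=\E_{y\sim\cD_T}\,\omega^{\langle\zeta,y\rangle}$.
Then, for each pair $i\ne j$, add a common real number to the $p-1$ values $a(ue_i-ue_j)$, $u\ne0$, so that their average becomes $\bar H(x_i,x_j)$.
By Lemma~\ref{lem:pairs}, this number is $o(1)$. For $|S|\le r$ and $y\in\Fp^S$, define
\begin{align*}
\mu_S(y)=p^{-|S|}\Big(1+(1-\beta)\sum_{\zeta\ne0,\ \supp\zeta\subseteq S}a(\zeta)\,\omega^{-\langle\zeta,y\rangle}\Big).
\end{align*}
These real signed measures have mass one and are exactly consistent under marginalization.
The event $y_i=y_j$ has mass $X_{ij}$.
Each $a(\zeta)$ in the sum is within $o(1)$ of $\E_{\cD_S}\omega^{\langle\zeta,y\rangle}$, uniformly in $S$, and there are fewer than $p^r$ terms.
By Fourier inversion,
\begin{align*}
\mu_S(y)\ge(1-\beta)\,\cD_S(y)+p^{-|S|}\big(\beta-o(1)\big)\ge0 .
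\end{align*}
The partitions induced by the labelings give (L2).
\end{proof}

\subsection{Simple Graphs}
We can now assemble the instances.

\begin{theorem}\label{thm:instance}
Let $p$ be a prime, $\rho\in(0,1)$, $K\ge1$, and $\epsilon\in(0,1)$.
There is $c>0$ such that, for every $r\ge2$, there are simple graphs with arbitrarily large numbers $n$ of vertices and the following properties.
\begin{itemize}
\item[(a)] Some $(r,(\log n)^c)$-local matrix $X$ has $\langle B,X\rangle\ge(1-1/p)\rho-\epsilon$.
Moreover, $X-\JJ/p\succeq0$, and the partitions in (L1) and (L2) have at most $p$ parts.
\item[(b)] Every partition into at most $K$ parts has modularity at most $M_K(\rho)+\epsilon$.
\item[(c)] $B+(\epsilon/n)I\succeq0$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $s$ and $d$ by Lemma~\ref{lem:sound} with error $\epsilon/2$, and let $\beta=\epsilon/2$.
Join distinct $i,j\in V$ independently with probability $W(x_i,x_j)$.
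Let $A^0$ be the matrix with entries $W(x_i,x_j)$. It has all row sums, and operator norm, equal to $t$.
With positive probability $\|A-A^0\|=O(\sqrt n)$, by the standard norm bound for symmetric matrices with independent bounded entries~\cite[Section~4.4]{Ve18}.
Fix such a graph, and put $\delta=\sqrt n/t=|\cF|^{-1/2}=o(1)$.

The degree vector is $t\mathbf{1}+(A-A^0)\mathbf{1}$.
Hence $2m=nt(1+O(\delta))$, and the degree vector divided by $2m$ is within Euclidean distance $O(\delta/\sqrt n)$ of $\mathbf{1}/n$.
It follows that $\|B-B^0\|=O(\delta/n)$, and so
\begin{align}\label{eq:close}
\langle B,Y\rangle=\langle B^0,Y\rangle+o(1)\qquad\text{for every }Y\succeq0\text{ with unit diagonal}.
\end{align}

Since $\log n=3\log|\cF|=O(L^\ell)$, we have $(\log n)^c\le\sqrt L$ for $c=1/(3\ell)$ and large $L$.
Thus (a) follows from \eqref{eq:close} and Lemmas~\ref{lem:value}, \ref{lem:L1}, and~\ref{lem:L2}.

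Given a partition $\mathcal{C}$ into at most $K$ parts, let $f(x)\in\Delta_K$ record the fraction of the $t$ copies of $x$ in each part.
Then $\langle B^0,X^{\mathcal{C}}\rangle=Q_W(f)$, and (b) follows from \eqref{eq:close} and Lemma~\ref{lem:sound}.

Finally, $W$ is positive semidefinite and fixes the constant vector. So $B^0\succeq0$, which gives (c).
\end{proof}

\begin{theorem}\label{thm:gap}
For all fixed $r,R\ge2$, with suprema over simple graphs,
\begin{align*}
\sup_G\big(\SDP-\OPT\big)=\sup_G\big(\SDP_{r,R}-\OPT\big)=\Lambda .
\end{align*}
For every $\epsilon>0$, there is $c>0$ such that, for every fixed $r$, infinitely many graphs satisfy $\SDP_{r,(\log n)^c}-\OPT\ge\Lambda-\epsilon$.
Moreover, for every $v\in[\rho^*,1)$,
\begin{align*}
\inf\{\OPT\mid\SDP\ge v\}=\inf\{\OPT\mid\SDP_{r,R}\ge v\}=M(v).
\end{align*}
\end{theorem}
\begin{proof}
Letting $\epsilon\to0$ in Theorem~\ref{thm:round} gives $\OPT\ge\SDP-\Lambda$, and $\OPT\ge M(v)$ whenever $\SDP\ge v\ge\rho^*$.

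For the other direction, assign the parts of an optimal partition $\mathcal{C}$ independently and uniformly to $K$ groups, and merge each group.
The resulting partition matrix has expectation $(1-1/K)X^{\mathcal{C}}+\JJ/K$.
So some partition into at most $K$ parts has modularity at least $\OPT-1/K$.
Theorem~\ref{thm:instance} with $p,K\ge1/\epsilon$ therefore gives graphs with
\begin{align*}
\SDP_{r,(\log n)^c}\ge\rho-2\epsilon\qquad\text{and}\qquad\OPT\le M(\rho)+2\epsilon .
\end{align*}
Taking $\rho=\rho^*$ proves the first two claims.
Taking $\rho=v+2\epsilon$ and using the continuity of $M$ proves the last.
\end{proof}

\section{Maximum Modularity Cut}\label{sec:cut}
Let $\OPT_{\mathrm{cut}}$ be the maximum modularity of a partition into at most two parts.
The relaxation in~\cite{AgKe08,KMM} maximizes $\frac12\langle B,X'+\JJ\rangle$ over all $X'\succeq0$ with unit diagonal.
We strengthen it by requiring (L1) and (L2) for $X=(X'+\JJ)/2$, with partitions into at most two parts.

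\begin{corollary}\label{cor:cut}
For all fixed $r,R\ge2$, the additive integrality gap of this strengthened relaxation is at least
\begin{align*}
\frac{\sqrt{\pi^2-4}}{2\pi}-\frac1\pi\arcsin\frac{\sqrt{\pi^2-4}}{\pi}>0.10525 .
\end{align*}
\end{corollary}
\begin{proof}
By Borell's inequality~\cite{Bo85}, among sets $S$ of a given Gaussian measure, a halfspace maximizes $\Pr[\xi\in S,\xi'\in S]$.
For the halfspace $\{\xi_1\ge h\}$,
\begin{align*}
\Pr[\xi_1\ge h,\ \xi_1'\ge h]-\Pr[\xi_1\ge h]^2=\int_0^\rho\frac{e^{-h^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le\frac{\arcsin\rho}{2\pi}.
\end{align*}
Hence $M_2(\rho)\le\arcsin(\rho)/\pi$.
Apply Theorem~\ref{thm:instance} with $p=K=2$.
The matrix $X'=2X-\JJ$ is feasible and has value at least $\rho/2-\epsilon$, whereas $\OPT_{\mathrm{cut}}\le\arcsin(\rho)/\pi+\epsilon$.
Now take $\rho=\sqrt{\pi^2-4}/\pi$.
\end{proof}

\section{Related Problems}\label{sec:related}
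In each variant below, the objective is $\E_{(i,j)\sim P_+}X_{ij}-\E_{(i,j)\sim P_-}X_{ij}$ for two probability distributions $P_+$ and $P_-$ on pairs.
We define $\SDP$ and $\SDP_{r,R}$ with this objective and the same constraints as before.
The proof of Theorem~\ref{thm:round} applies without change, so only the lower bounds need attention.

\paragraph{Weighted and directed graphs.}
In weighted modularity~\cite{Ne04}, $P_+$ is proportional to the nonnegative edge weights.
In directed modularity~\cite{LeNe08}, it is uniform on the arcs.
In both cases, $P_-$ is the product of the marginals of $P_+$.
A simple graph, with unit weights or with each edge replaced by two opposite arcs, has the same objective as before.

\paragraph{Barber's bipartite modularity.}
Here $P_+$ is uniform on the edges of a bipartite graph, directed from the first side to the second, and $P_-$ is again the product of its marginals~\cite{Ba07}.
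Take the bipartite double cover of a graph from Theorem~\ref{thm:instance}.
Treating the two copies of each vertex identically gives a local solution of value $\langle B,X\rangle$.

A partition of the cover induces partitions $\mathcal{C}_1$ and $\mathcal{C}_2$ of the two sides.
Let $u_C$ and $w_C$ be the indicator vectors of a part $C$ on these sides. By property (c), the bipartite modularity is
\begin{align*}
\sum_Cu_C^\top Bw_C\le\sum_Cu_C^\top\Big(B+\frac\epsilon nI\Big)w_C\le\frac{Q(\mathcal{C}_1)+Q(\mathcal{C}_2)}{2}+\epsilon\le\OPT+\epsilon ,
\end{align*}
where $\OPT$ refers to the original graph. We have proved the following.

\begin{corollary}
Theorems~\ref{thm:round} and~\ref{thm:gap} hold, with the same $M$ and $\Lambda$, for weighted, directed, and Barber's bipartite modularity maximization.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}
The additive gap of the modularity SDP is the Gaussian constant $\Lambda$, and neither valid inequalities on a bounded number of vertices nor constantly many Sherali--Adams rounds reduce it.
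In particular, no algorithm whose guarantee is measured against one of these relaxations can have additive error below $0.334$.

Three questions remain.
The first is the numerical value of $\Lambda$, which is now purely a question about partitions of Gaussian space.
The second is the exact gap for the maximum modularity cut problem, for which Corollary~\ref{cor:cut} gives only a lower bound.
The third is whether an additive error below $\Lambda$ is computationally hard.
Our construction does not address the sum-of-squares hierarchy,
and the factor of two in the reduction of~\cite{RST12} stands in the way of a matching hardness result from the Small-Set Expansion Hypothesis.

\appendix
\section{Proof that $M(0.8)\le0.466$}\label{apx:numeric}
Let $\rho=0.8$, and let $\Phi$ be the standard normal distribution function.
For $a=1-\Phi(h)$, put $b(a)=\Pr[\xi_1\ge h,\ \xi'_1<h]$, with $b(0)=b(1)=0$.
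By Borell's inequality, a part of measure $a$ contributes at most $a-b(a)-a^2$ to the Gaussian modularity.
The measures of the parts sum to one, so it suffices to prove that
\begin{align*}
S(a)=b(a)+a^2-0.534\,a\ge0\qquad(0\le a\le1).
\end{align*}

Since $\sqrt{(1-\rho)/(1+\rho)}=1/3$, we have $b'(a)=2\Phi(h/3)-1$, and so $b$ is concave.
With $\theta=\arctan(1/3)$, Owen's formula~\cite{Ow56} and Jensen's inequality give
\begin{align*}
b(a)=\frac1\pi\int_0^\theta\exp\Big(-\frac{h^2}{2\cos^2u}\Big)du
\ge\frac\theta\pi\exp\Big(-\frac{h^2\tan\theta}{2\theta}\Big)\ge0.1024\,e^{-0.518h^2}.
\end{align*}
This yields the third row of the following table.
The last row bounds $10^4(a'-a)^2/4$, where $a'$ is the entry in the next column.
\begin{center}
\small
\begin{tabular}{lcccccccc}
\toprule
$h$&1.9&1.5&1.3&1.2&1.1&0.9&0.6&0\\
$a$ (rounded)&0.0287&0.0668&0.0968&0.1151&0.1357&0.1841&0.2743&0.5\\
$10^4S(a)\ge$&12&7&3.4&3.5&6.6&28&136&850\\
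$10^4(a'-a)^2/4\le$&3.7&2.3&0.9&1.1&5.9&21&128&\\
\bottomrule
\end{tabular}
\end{center}
The function $S(a)-a^2$ is concave. Hence on $[a,a']$ we have $S\ge\min\{S(a),S(a')\}-(a'-a)^2/4$,
which is positive for every pair of consecutive columns.

In the first column, $b(a)/a>0.549$. By concavity the same holds for all smaller positive $a$, so $S\ge0$ there.
For $a\ge1/2$, concavity gives $b(a)\ge0.2(1-a)$, and thus $S(a)\ge a^2-0.734a+0.2>0$.
\qed

\end{document}
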